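# Decision Uncertainty Beyond Linear Objectives: Ridge Functions, Radial Functions and Ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract**

In multiobjective optimization with decision uncertainty, a solution is implemented only up to an error from a compact perturbation set. Eichfelder, Krüger and Schöbel proved that, for linear objectives, the decision robust efficient solutions are the efficient solutions of the unperturbed objective on the robust feasible set. We extend this theorem and prove a converse. First, if the perturbation set is an ellipsoid centered at the origin, the theorem holds for every combination of strictly increasing functions of linear forms and of distances to points, measured in the norm of the ellipsoid. Second, for every convex perturbation set in dimension at least two with the origin in its interior, we determine the largest class of continuous objectives that contains the linear ones and satisfies the theorem for the componentwise order and all feasible sets. For centered ellipsoids it is the class just described. For all other such sets, it contains only strictly increasing functions of linear forms. We also prove a converse for a single convex analytic problem with small ellipsoidal perturbations, under nondegeneracy assumptions.

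## 1 Introduction

A computed solution can often be put into practice only within some tolerance. If there are several objectives, each decision then has a set of possible outcome vectors, and a worst-case comparison of decisions becomes a comparison of sets. It is therefore useful to know when the resulting set-valued problem has the same solutions as the deterministic one.

Set-based minmax robustness for multiobjective problems was introduced in [EIS14]. In [EKS16], it was adapted to perturbed decisions under the name *decision robust efficiency*. Theorem 28 of [EKS16] states that, for a linear objective function, decision robust efficiency is the same as efficiency on the set of robust feasible points. This holds for every feasible set, every compact perturbation set $Z$, and weak, ordinary and strict efficiency.

Later work has followed two lines. In [EG18], classes of set-valued maps are identified that reduce to vector optimization problems because their images have a simple form, such as boxes, balls or translates of a fixed set. For general nonlinear problems, a branch-and-bound method is given in [ENR20], and multiobjective replacement problems are studied in [EQR22], [EQ24] and [EGQR25]. These replacements are approximations in general. They are exact under additional assumptions, for instance for finite feasible sets, and they use additional variables or objectives. To our knowledge, it has not been determined which nonlinear objectives can be admitted in [EKS16, Theorem 28] without changing the deterministic problem.

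In this work, we call an objective function *$Z$-neutral* if it satisfies the conclusion of that theorem for every feasible set, and we obtain three results.

- If $Z$ is an ellipsoid centered at $0$, then distances in the norm of $Z$ can be combined freely with linear objectives. The result is formulated for general ordering cones and contains [EKS16, Theorem 28] (Theorem 5).
- Let $Z\subseteq\mathbb R^n$, $n\ge2$, be compact and convex with $0$ in its interior, and let the order be componentwise. Then Theorem 5 covers every continuous function that can be combined neutrally with arbitrary linear objectives. One fixed set $Z$ suffices for this converse, and neither smoothness nor convexity of the function is assumed (Theorem 17).
- For small ellipsoidal perturbations, the same form is necessary within a single problem for each objective that is convex, analytic, has at most one minimizer and satisfies a nonredundancy condition (Theorem 19).

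The definitions are collected in Section 2. Section 3 contains the extension and Section 4 its converse. Convex analytic objectives are treated in Section 5, and Appendix A gives examples on the role of the assumptions.

### Applications

**Locating a facility.** A facility is to be placed close to each of the sites $a^1,\dots,a^k$ in Euclidean distance, and its position is accurate up to a radius $r$. By Theorem 5, the error affects feasibility only. This remains true with forbidden regions and additional linear costs. Without constraints and costs, the decision robust efficient set is, for every $r$, the classical efficient set $\operatorname{conv}\{a^1,\dots,a^k\}$, see [Kuh67].

**Portfolios with tracking error.** Let $x$ be a vector of risky positions with objectives $-\mu^\top x$ and $x^\top\Sigma x$, where $\Sigma$ is positive definite. If the execution error satisfies $z^\top\Sigma z\le r^2$, then the decision robust efficient portfolios are the mean-variance efficient ones among the robust feasible portfolios.

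## 2 Decision Robust Efficiency and Neutrality

Let $K\subseteq\mathbb R^k$ be a closed, convex, pointed and solid cone with dual cone $K^*$. Let $f\colon\mathbb R^n\to\mathbb R^k$ be continuous, and let $Z\subseteq\mathbb R^n$ be compact with $0\in Z$. For a feasible set $\Omega\subseteq\mathbb R^n$, we put
$$X:=\{x\in\mathbb R^n\mid x+Z\subseteq\Omega\},\qquad f_Z(x):=\{f(x+z)\mid z\in Z\}.$$
The deterministic problem is
$$(\mathcal P|_X)\qquad \min_{x\in X}f(x).$$
As in [EKS16], square brackets list three parallel cases.

**Definition 1** ([EKS16]). A point $y$ *[weakly/·/strictly] dominates* $x$ if
$$f(y)\in f(x)-[\operatorname{int}(K)\,/\,K\setminus\{0\}\,/\,K],\tag{1}$$
and it does so *robustly* if
$$f_Z(y)\subseteq f_Z(x)-[\operatorname{int}(K)\,/\,K\setminus\{0\}\,/\,K].\tag{2}$$
A point $x\in X$ is *[weakly/·/strictly] efficient* for $(\mathcal P|_X)$ if no $y\in X\setminus\{x\}$ satisfies (1). It is *decision robust [weakly/·/strictly] efficient* if no $y\in X\setminus\{x\}$ satisfies (2).

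Here each dominance relation carries the name of the efficiency concept that it defines.

**Definition 2.** The function $f$ is *[weakly/·/strictly] $Z$-neutral* if, for every $\Omega\subseteq\mathbb R^n$, the decision robust [weakly/·/strictly] efficient solutions are exactly the [weakly/·/strictly] efficient solutions of $(\mathcal P|_X)$.

Thus [EKS16, Theorem 28] says that linear functions are $Z$-neutral in all three senses.

For a continuous function $g\colon\mathbb R^n\to\mathbb R$ and a nonempty compact set $A$, we write
$$M_Ag(x):=\max_{w\in A}g(x+w).$$
The function $M_Ag$ is continuous, and $M_{A+B}=M_AM_B$.

## 3 Ridge and Radial Objective Functions

We call $Z$ a *centered ellipsoid* if it is the closed unit ball of a norm $\|\cdot\|_Z$ induced by an inner product on $\mathbb R^n$.

**Definition 3.** The class $\mathcal F_Z$ consists of the following functions, where $\psi$ is continuous and strictly increasing on $\mathbb R$ or $[0,\infty)$, respectively:

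(a) the *ridge functions* $x\mapsto\psi(\langle b,x\rangle)$ with $b\in\mathbb R^n$;

(b) if $Z$ is a centered ellipsoid, also the *radial functions* $x\mapsto\psi(\|x-a\|_Z)$ with $a\in\mathbb R^n$.

For linear objectives, one compares $y+z$ with $x+z$. For radial functions, this comparison can fail, and the sets $f_Z(x)$ need not be translates of each other. The next lemma provides another perturbation that works for all functions of the class at once. It uses a two-point reflection, as in the polarization technique of symmetrization theory [BS00].

**Lemma 4.** *For all $x,y\in\mathbb R^n$ and $z\in Z$ there exists $z'\in Z$ such that, for every $g\in\mathcal F_Z$,*
$$g(y)\le g(x)\ \Rightarrow\ g(y+z)\le g(x+z'),\qquad g(y)<g(x)\ \Rightarrow\ g(y+z)<g(x+z').$$

*Proof.* If $x=y$, or if $Z$ is not a centered ellipsoid, take $z'=z$. Otherwise, use the inner product of $Z$. Put $w:=x-y$, write $z=z^0+\beta w$ with $z^0\perp w$, and define $z':=z^0+|\beta|w$. Then $\|z'\|_Z=\|z\|_Z$ and
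$$(x+z')-(y+z)=\tau w,\qquad\tau:=1+|\beta|-\beta\ge1.$$
This proves the claim for ridge functions. For radial functions, it follows from
$$\begin{aligned}\|x+z'-a\|_Z^2-\|y+z-a\|_Z^2&=\langle\tau w,\ x+y+z+z'-2a\rangle\\&=\tau\left(\|x-a\|_Z^2-\|y-a\|_Z^2+(|\beta|+\beta)\|w\|_Z^2\right).\qquad\square\end{aligned}$$

**Theorem 5.** *Let $\Lambda\subseteq K^*\setminus\{0\}$ be such that every element of $K^*$ is a finite nonnegative combination of elements of $\Lambda$. Suppose that $\langle c,f(\cdot)\rangle\in\mathcal F_Z$ for all $c\in\Lambda$. Then (1) and (2) are equivalent for all $x,y\in\mathbb R^n$. In particular, $f$ is [weakly/·/strictly] $Z$-neutral.*

*Proof.* A vector $v$ lies in $K$ if and only if $\langle c,v\rangle\ge0$ for all $c\in\Lambda$. It lies in $\operatorname{int}(K)$ if and only if all these inequalities are strict. It lies in $K\setminus\{0\}$ if and only if they all hold and at least one is strict. Hence (1) implies (2) by Lemma 4.

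For a ridge function and a radial function $g$, respectively, we have
$$M_Zg(x)=\psi\Big(\langle b,x\rangle+\max_{z\in Z}\langle b,z\rangle\Big),\qquad M_Zg(x)=\psi(\|x-a\|_Z+1).$$
So $g$ and $M_Zg$ order the points of $\mathbb R^n$ in the same way.

Assume (2). For $g=\langle c,f(\cdot)\rangle$ with $c\in\Lambda$, we obtain $M_Zg(y)\ [</\le/\le]\ M_Zg(x)$, and therefore $g(y)\ [</\le/\le]\ g(x)$. This proves (1) in the first and third cases.

In the second case, it remains to exclude $f(x)=f(y)$. If equality held, the first part of the proof and (2) would give
$$f_Z(x)\subseteq f_Z(y)-K\subseteq f_Z(x)-(K\setminus\{0\}).$$
Since $K$ is closed, convex and pointed, some linear form is positive on $K\setminus\{0\}$. Maximizing it over the compact set $f_Z(x)$ gives a contradiction. $\square$

**Corollary 6.** *The function $f$ is [weakly/·/strictly] $Z$-neutral in each of the following cases.*

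*(i) $K=\mathbb R^k_+$ and $f_1,\dots,f_k\in\mathcal F_Z$.*

*(ii) $Z$ is a centered ellipsoid and $f(x)=Ax+\|x\|_Z^2\,q$ with $A\in\mathbb R^{k\times n}$ and $q\in K$.*

*Proof.* In (i), let $\Lambda$ consist of the unit coordinate vectors. In (ii), take $\Lambda=K^*\setminus\{0\}$. The function $\langle c,f(\cdot)\rangle$ is linear if $\langle c,q\rangle=0$. If $\langle c,q\rangle>0$, completing the square shows that it is radial. $\square$

The ridge part of Theorem 5 is only a monotone rescaling of the linear theorem. The next section shows that, for convex perturbation sets with $0$ in their interior, the radial part is the only further extension compatible with all linear objectives.

## 4 Maximality of the Class $\mathcal F_Z$

In this section, $n\ge2$, the order is componentwise, and $Z$ is compact and convex with $0\in\operatorname{int}(Z)$. In Sections 4.1–4.4, we fix a continuous nonconstant function $g\colon\mathbb R^n\to\mathbb R$ with the following property.

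**(H)** The functions $x\mapsto(g(x),Lx)$, $L\in\mathbb R^{n\times n}$, are all $Z$-neutral, or they are all strictly $Z$-neutral.

We first translate (H) into a condition on the chords of $Z$. We then show that either $g$ is a ridge function, or the chords satisfy a linear relation in an open set of directions. In the latter case, $Z$ is an ellipsoid and $g$ is radial.

### 4.1 Chords of the Perturbation Set

A *chord in direction* $d\ne0$ is a nonempty intersection of $Z$ with a line parallel to $d$. The endpoints of the chord through $p\in\operatorname{int}(Z)$ depend continuously on $(p,d)$. We call $d$ *regular* if there are arbitrarily short chords in direction $d$ that meet $\operatorname{int}(Z)$. The first lemma does not use (H).

**Lemma 7.** *The regular directions form a dense $G_\delta$ subset of $\mathbb R^n$. If $x-y$ is regular and $\Omega=\{x,y\}+Z$, then $X=\{x,y\}$. Consequently, for a [weakly/·/strictly] $Z$-neutral function, (1) and (2) are equivalent whenever $x-y$ is regular.*

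*Proof.* For each $j$, the directions having a chord of length less than $1/j$ through an interior point form an open set. This gives the $G_\delta$ property.

The support function of $Z$ is differentiable at a dense set of vectors $\ell\neq0$. For such an $\ell$, the form $\langle\ell,\cdot\rangle$ has a unique maximizer on $Z$, so the diameters of the caps
$$\{z\in Z\mid\langle\ell,z\rangle\ge\max_Z\langle\ell,\cdot\rangle-\varepsilon\}$$
tend to zero with $\varepsilon$. Hence every nonzero $d\perp\ell$ is regular. Since $n\ge2$, these directions are dense.

Let $w+Z\subseteq\{x,y\}+Z$. Comparing support functions gives $w\in\operatorname{conv}\{x,y\}$. Choose a chord $I$ in direction $x-y$ of length less than $\|x-y\|$. The line containing $w+I$ and parallel to $x-y$ meets $\Omega$ in the disjoint segments $x+I$ and $y+I$. Thus $w+I$ lies in one of them, and $w\in\{x,y\}$. $\square$

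**Lemma 8.** *There is a strictly increasing map $\varphi\colon g(\mathbb R^n)\to g(\mathbb R^n)$ whose iterates satisfy*
$$M_{mZ}\,g=\varphi^m\circ g\qquad(m\in\mathbb N).\tag{3}$$
*The value $\bar g:=\sup g\in\mathbb R\cup\{\infty\}$ is not attained, and $\varphi^m(g(x))\to\bar g$ for every $x$.*

*Proof.* Take $L=0$ in (H). By Lemma 7, if $x-y$ is regular, then
$$g(y)<g(x)\quad\Leftrightarrow\quad M_Zg(y)<M_Zg(x).\tag{4}$$
Under strict neutrality, one first obtains (4) with $\le$, and then interchanges $x$ and $y$ and negates.

Now let $g(y)<g(x)$, with $x-y$ arbitrary. By Baire's theorem, the nonempty open set $\{w\mid g(y)<g(w)<g(x)\}$ contains a point $w$ for which $w-x$ and $w-y$ are regular. Applying (4) twice gives $M_Zg(y)<M_Zg(x)$. The same argument with $M_Zg$ in place of $g$ proves the reverse implication.

Thus (4) holds for all $x,y$, and $M_Zg=\varphi\circ g$ with $\varphi$ strictly increasing. Convexity gives $mZ=Z+\dots+Z$, and (3) follows. The sets $x+mZ$ increase to $\mathbb R^n$, so $\varphi^m(g(x))\to\bar g$. If $\bar g$ were attained, any $x,y$ would satisfy $\varphi^m(g(x))=\bar g=\varphi^m(g(y))$ for large $m$, and $g$ would be constant. $\square$

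For a regular direction $d$, let $\mathcal S$ be the set of finite Minkowski sums of chords in direction $d$. Its members are points or segments parallel to $d$.

**Lemma 9.** *Let $d$ be regular, $I\in\mathcal S$ and $x-y\in\mathbb Rd$. Then*
$$g(y)\le g(x)\quad\Rightarrow\quad M_Ig(y)\le M_Ig(x).$$

*Proof.* First let $I$ be a chord. We may assume $w:=x-y\ne0$. Choose a basis $e^2,\dots,e^n$ of $d^\perp$. For $\varepsilon>0$, let $L$ be the inverse of the matrix with columns $w,w+\varepsilon e^2,\dots,w+\varepsilon e^n$. Then $Lw=(1,0,\dots,0)^\top$, so $(g,L)$ satisfies the second and third cases of (1).

By (H) and Lemma 7, for each $z\in I$ there is $z^\varepsilon\in Z$ with
$$g(y+z)\le g(x+z^\varepsilon),\qquad\lambda:=L(w+z^\varepsilon-z)\in\mathbb R^n_+.$$
Hence
$$w+z^\varepsilon-z=\Big(\sum_{i=1}^n\lambda_i\Big)w+\varepsilon\sum_{i=2}^n\lambda_ie^i.$$
The left side is bounded independently of $\varepsilon$, and therefore so is $\sum_i\lambda_i$. Any accumulation point $z'$ of $z^\varepsilon$ as $\varepsilon\to0$ thus satisfies $z'-z\in\mathbb Rd$. So $z'\in I$ and $g(y+z)\le g(x+z')$.

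Suppose the assertion holds for $I$ and $J$, and let $g(y)\le g(x)$. For each $y'\in y+I$ there is $x'\in x+I$ with $g(y')\le g(x')$. Since $x'-y'\in\mathbb Rd$, we have $M_Jg(y')\le M_Jg(x')$. This proves the assertion for $I+J$. $\square$

### 4.2 Upper Sets on Parallel Lines

Fix a regular unit vector $d$. For $s\in d^\perp$, put $g_s(t):=g(s+td)$. Let $\mathcal E_s$ be the family of nonempty closed sets $E\subseteq\mathbb R$ such that
$$t\in E,\quad g_s(t')\ge g_s(t)\quad\Rightarrow\quad t'\in E.$$
This family contains all nonempty superlevel sets of $g_s$. Any two of its members are nested.

We write the members of $\mathcal S$ as $\sigma+[\alpha,\beta]d$ with $\sigma\in d^\perp$. Every $\sigma\in d^\perp$ occurs, because $\sigma/m\in Z$ for large $m$. Lemma 9 yields
$$\sigma+[\alpha,\beta]d\in\mathcal S,\quad E\in\mathcal E_{s+\sigma}\quad\Rightarrow\quad E-[\alpha,\beta]\in\mathcal E_s.\tag{5}$$
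Indeed, $t\in E-[\alpha,\beta]$ if and only if the maximizers of $g_{s+\sigma}$ on $t+[\alpha,\beta]$ belong to $E$.

Let $\mathcal T$ be the set of intervals $[\alpha,\beta]$ with $[\alpha,\beta]d\in\mathcal S$. It is closed under addition. The chord through $0$ gives a member $[\alpha_0,\beta_0]$ with $\alpha_0<0<\beta_0$.

For any unit vector $d$, regular or not, define $\alpha_0,\beta_0$ by the chord through $0$. If $p+[\alpha,\beta]d$ is the chord through $p\in\operatorname{int}(Z)$, put
$$\theta(d):=\frac{-\alpha_0}{\beta_0-\alpha_0},\qquad\pi_d(p):=p+\big((1-\theta(d))\alpha+\theta(d)\beta\big)d.$$
Thus $\pi_d(p)$ divides the chord through $p$ in the ratio in which $0$ divides its own chord. Finally, a *gap* of a closed set $E\subseteq\mathbb R$ is a bounded component of $\mathbb R\setminus E$.

**Definition 10.** A direction $d$ is *balanced* if $\pi_d$ is the restriction of a linear map. A regular direction is *exceptional* if, for some $s$, the family $\mathcal E_s$ contains a bounded set or the gaps of its members have unbounded lengths.

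These notions are unchanged if $d$ is replaced by a nonzero multiple, and they do not depend on the inner product. For balanced $d$, the linear extension of $\pi_d$ is a projection along $d$ onto a hyperplane $H_d$ through $0$. By continuity of $\pi_d(p)$, the balanced directions form a closed subset of $\mathbb R^n\setminus\{0\}$, on which $H_d$ varies continuously.

**Lemma 11.** *Every exceptional direction is balanced.*

*Proof.* We first show that any two intervals $J,J'\in\mathcal T$ are nested. By (5), the sets $E-J$ and $E-J'$ are nested for each $E\in\mathcal E_s$.

If $E$ is bounded with convex hull $[p,q]$, then $E-[\alpha,\beta]$ has convex hull $[p-\beta,q-\alpha]$, and the claim follows. If $E$ has a gap $(p,q)$ with $q-p>\beta-\alpha$, then $(p-\alpha,q-\beta)$ is a gap of $E-[\alpha,\beta]$. For sufficiently large $q-p$, the gaps obtained from $J$ and $J'$ both contain $(p+q)/2$. They are therefore nested, and so are $J$ and $J'$.

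Apply this to $i[\alpha,\beta]$ and $j[\alpha_0,\beta_0]$, where $[\alpha,\beta]\in\mathcal T$ and $i,j$ are positive integers. We obtain
$$\Big(\frac{\alpha}{\alpha_0}-\frac ji\Big)\Big(\frac{\beta}{\beta_0}-\frac ji\Big)\ge0.$$
Hence $\alpha/\alpha_0=\beta/\beta_0$, or both quotients are nonpositive. In the latter case $\alpha\ge0\ge\beta$, so $\alpha=\beta=0$. Consequently, the additive function
$$\mu(\sigma+[\alpha,\beta]d):=(1-\theta(d))\alpha+\theta(d)\beta$$
on $\mathcal S$ vanishes whenever $\sigma=0$.

If two members of $\mathcal S$ have the same $\sigma$, adding a member with $-\sigma$ shows that they have the same value of $\mu$. Thus $\mu$ defines an additive function on $d^\perp$. It is bounded near $0$, where it can be evaluated on chords, so it is linear. Therefore $\pi_d(\sigma+td)=\sigma+\mu(\sigma)d$ is linear. $\square$

Let $\mathcal N$ be the set of regular directions that are not exceptional. With $\delta:=\operatorname{diam}(Z)$, define the closed cone
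$$C:=\{d\in\mathbb R^n\mid g(x+\lambda d)\ge g(x)\text{ for all }x\text{ and all }\lambda\ge0\text{ with }\|\lambda d\|\ge\delta\}.$$

**Lemma 12.** *If $d\in\mathcal N$, then $d\in C\cup(-C)$, or $g$ attains its maximum on every line parallel to $d$.*

*Proof.* Let $\|d\|=1$. Suppose $g_s$ is maximal at $t_0$, and let $\sigma+[\alpha,\beta]d\in\mathcal S$. By Lemma 9, the function $t\mapsto\max_{t+[\alpha,\beta]}g_{s+\sigma}$ is also maximal at $t_0$. So $g_{s+\sigma}$ attains its maximum. As $\sigma$ is arbitrary, we may assume that no $g_s$ attains its maximum.

Fix $s$, and let $\gamma>0$ bound the lengths of all gaps in $\mathcal E_s$. As $c\uparrow\sup g_s$, the sets $E_c:=\{t\mid g_s(t)\ge c\}$ eventually miss every given compact interval. In particular, they eventually lie on one side of $[-\gamma,\gamma]$.

Suppose they lie on the right. Then $p_c:=\min E_c\to\infty$. Each $E_c$ is unbounded, so (5) gives
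$$E_c-j[\alpha_0,\beta_0]=[p_c-j\beta_0,\infty)\in\mathcal E_s$$
for all integers $j\ge\gamma/(\beta_0-\alpha_0)$. Since $\beta_0\le\delta$, each interval $(t,t+\delta]$ contains the endpoint of such a half-line. Hence $g_s(t+\lambda)>g_s(t)$ for all $t$ and all $\lambda\ge\delta$. If the sets lie on the left, the reverse inequality follows in the same way.

The continuous function $g(x+\lambda d)-g(x)$ therefore has no zero on the connected set $\mathbb R^n\times[\delta,\infty)$. Its sign is constant, so $d\in C\cup(-C)$. $\square$

### 4.3 The Ridge Case

**Proposition 13.** *If the exceptional directions are nowhere dense, then $g$ is a ridge function.*

*Proof.* By Lemma 7 and the assumption, $\mathcal N$ is dense.

*Step 1: $C$ has interior points.* Choose $x^m\in mZ$ with $g(x^m)=\varphi^m(g(0))$. Along a subsequence, $x^m/m$ converges to some $v$. Let $d\in\mathcal N\cap(v-\frac12\operatorname{int}(Z))$. For large $m$ in the subsequence, we have $x^m\in md+\lceil m/2\rceil Z$. By (3),
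$$g(md)\ge\varphi^{\lfloor m/2\rfloor}(g(0))\to\bar g.$$
So $g$ has no maximum on $\mathbb Rd$, and $d\in C\cup(-C)$ by Lemma 12. The closed set $C\cup(-C)$ thus contains a nonempty open set, which implies $\operatorname{int}(C)\ne\emptyset$.

*Step 2: $C\cup(-C)=\mathbb R^n$.* Otherwise, choose $d\in\mathcal N\setminus(C\cup(-C))$. Since $d$ lies in the closure of the open set $d+\operatorname{int}(C)$, there is $d'\in\mathcal N\setminus(C\cup(-C))$ with $d'-d\in\operatorname{int}(C)$. For some $\varepsilon>0$, the compact set $d'-d-\varepsilon Z$ lies in $\operatorname{int}(C)$. It does not contain $0$, since $C\ne\mathbb R^n$.

For large $t$, the definition of $C$ gives $g(td+z)\le g(td')$ for all $z\in\varepsilon tZ$. By Lemmas 8 and 12,
$$\varphi^{\lfloor\varepsilon t\rfloor}(g(td))\le g(td')\le\max_{\mathbb Rd'}g<\bar g.$$
Since $\varphi^{\lfloor\varepsilon t\rfloor}(g(0))\to\bar g$, we obtain $g(td)<g(0)$ for all large $t$. The same argument applies to $-d$. Hence $\{t\mid g(td)\ge g(0)\}$ is nonempty and bounded, contradicting $d\in\mathcal N$.

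*Step 3: $g$ depends on one linear form.* Put $W:=C\cap(-C)$. If $d\in W$, then $g$ is invariant under translation by $\lambda d$ for all large $\lambda$. Taking differences gives invariance for all $\lambda$. So $W$ is the subspace of directions along which $g$ is constant, and $W\ne\mathbb R^n$.

By Step 2, $\mathbb R^n\setminus W$ is the disjoint union of the nonempty relatively closed sets $C\setminus W$ and $(-C)\setminus W$. A subspace with disconnected complement is a hyperplane. Thus $g(x)=\psi(\langle b,x\rangle)$ with $b\neq0$ and $\psi$ continuous.

*Step 4: $\psi$ is injective.* Suppose $\psi(t_1)=\psi(t_2)$ with $t_1\ne t_2$. Choose regular unit vectors $d^m\notin b^\perp$ converging to a vector in $b^\perp$. For $z\in\operatorname{int}(Z)$, apply Lemma 9 in both directions to the chord through $z$ in direction $d^m$ and the points $t_id^m/\langle b,d^m\rangle$, $i=1,2$. In the limit,
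$$\psi(t_1+\langle b,z\rangle)=\psi(t_2+\langle b,z\rangle).$$
The numbers $\langle b,z\rangle$ fill a neighborhood of $0$ that is independent of $t_1,t_2$. By iteration, $\psi$ has period $t_2-t_1$. Then $g$ attains its supremum, contradicting Lemma 8.

So $\psi$ is strictly monotone. Replacing $b$ by $-b$ if necessary, we may take it to be increasing. $\square$

### 4.4 The Radial Case

We write $R_d$ for the orthogonal reflection in $d^\perp$. The following fact is standard.

**Lemma 14.** *A subgroup of $O(n)$ that contains $R_d$ for all $d$ in a nonempty open set equals $O(n)$.*

*Proof.* Let $N$ be the set of unit vectors $d$ for which $R_d$ belongs to the subgroup. If $d,v\in N$, conjugation shows that $-R_dv=2\langle v,d\rangle d-v\in N$. Hence, if $N$ contains a spherical cap of angular radius $r$ around $v$, it contains the cap of radius $2r$. So $N$ is the whole sphere, and the reflections generate $O(n)$. $\square$

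A classical theorem of Bertrand and Brunn characterizes ellipsoids by the property that the midpoints of every family of parallel chords lie in a hyperplane. See [Gru74] and [Sol08] for this theorem and its refinements. We need a variant in which the ratio may depend on the direction, and we include a proof.

**Lemma 15.** *If all directions in a nonempty open set $U$ are balanced, then $Z$ is a centered ellipsoid.*

*Proof.* We first show that $\theta=1/2$ on $U$. The projection $\pi_d$ preserves every plane through $0$ containing $d$. By taking sections, we may assume $n=2$ for this part.

Parametrize $\operatorname{bd}(Z)$ by $p(\omega)=\rho(\omega)(\cos\omega,\sin\omega)$, where $\rho$ is positive and Lipschitz. The line $\mathbb Rp(\omega)$ cuts $Z$ into two parts. Let $\Delta(\omega)$ be the difference of their centroids, which is transversal to the line. The areas and first moments of the parts are integrals of continuous functions over $[\omega,\omega+\pi]$ and $[\omega-\pi,\omega]$. Hence $\Delta$ is of class $C^1$.

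Let $d\in U$ and $H_d=\mathbb Rp(\omega)$. The linear map that fixes $H_d$ pointwise and multiplies $d$ by $-(1-\theta(d))/\theta(d)$ takes one part onto the other. It takes centroid to centroid, so $d$ is parallel to $\Delta(\omega)$. In particular, $H_d$ determines $\mathbb Rd$. As $d$ runs through a short open arc in $U$, the angle $\omega$ therefore runs homeomorphically through an open interval.

Since $\pi_d(Z)=Z\cap H_d$, the line $p(\omega)+\mathbb Rd$ supports $Z$. Thus $p'(\omega)$ is parallel to $\Delta(\omega)$ wherever it exists in this interval, and
$$\frac{\rho'(\omega)}{\rho(\omega)}=\frac{\langle\Delta(\omega),(\cos\omega,\sin\omega)\rangle}{\langle\Delta(\omega),(-\sin\omega,\cos\omega)\rangle}$$
almost everywhere. The right side is $C^1$, so $\rho$ is $C^2$ on the interval. The tangent direction is injective in $\omega$, so the curvature is positive for a dense set of $\omega$.

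At such a point, use the coordinates $p(\omega)+\xi d-\eta\,p(\omega)$. The boundary is given by $\eta=\kappa\xi^2+o(\xi^2)$ with $\kappa>0$, and $H_d$ is the line $\xi=0$. As $\eta\downarrow0$, this line asymptotically bisects the chord at height $\eta$. Hence $\theta(d)=1/2$. By continuity, $\theta=1/2$ on $U$.

We return to general $n$. For $d\in U$, the linear reflection $2\pi_d-\operatorname{id}$ preserves $Z$. The linear symmetries of $Z$ form a compact group and hence preserve an inner product. For this inner product, $2\pi_d-\operatorname{id}=R_d$. By Lemma 14, $Z$ is invariant under $O(n)$, so it is a ball centered at $0$. $\square$

**Proposition 16.** *If the exceptional directions are dense in a nonempty open set $U$, then $Z$ is a centered ellipsoid and $g$ is radial.*

*Proof.* The balanced directions form a closed set. By Lemmas 11 and 15, $Z$ is therefore a centered ellipsoid. We use the inner product for which $Z$ is the unit ball.

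*Step 1: The complement of each member of $\mathcal E_s$ is convex.* Given $x$, choose $x^m\in x+mZ$ with $g(x^m)=\varphi^m(g(x))$. For $w\in x^m+mZ$, we have $\varphi^m(g(w))\ge g(x^m)$ by (3), and hence $g(w)\ge g(x)$.

The closed set $\{w\mid g(w)\ge g(x)\}$ thus contains arbitrarily large balls containing $x$. Passing to a limit, it contains a closed half-space containing $x$. Consequently, each point of a set $E\in\mathcal E_s$ lies in a half-line contained in $E$. This proves the claim.

*Step 2: Each exceptional unit vector $d$ is normal to a hyperplane of symmetry of $g$.* By Step 1, no member of any $\mathcal E_s$ is bounded. So some $\mathcal E_s$ contains complements of arbitrarily long bounded open intervals.

Since $Z$ is a ball, all members of $\mathcal S$ have the form $\sigma+[-\beta,\beta]d$. Sums of chords over $\sigma$ and $-\sigma$ show that $\mathcal T$ contains every interval $[-\beta,\beta]$. By (5), a gap in $\mathcal E_s$ can therefore be shrunk about its midpoint to any smaller length. As the gaps are nested, they have a common midpoint $\tau(d)$. It follows that
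$$\{t\mid|t-\tau(d)|\ge r\}\in\mathcal E_s\qquad\text{for all }r>0.$$
By (5), these sets belong to $\mathcal E_{s'}$ for every $s'\in d^\perp$. Thus $g_{s'}(t)<g_{s'}(t')$ whenever $|t-\tau(d)|<|t'-\tau(d)|$. By continuity, $g_{s'}(t)$ is a strictly increasing function of $|t-\tau(d)|$. In particular, reflection in $\{x\mid\langle x,d\rangle=\tau(d)\}$ preserves $g$.

*Step 3: The symmetries have a common center.* We may assume that $U$ is invariant under positive scaling. Fix an exceptional unit vector $d^0\in U$, and put $p:=\tau(d^0)d^0$. For unit vectors $d$ near $d^0$, we have $g(p\pm d)>g(p)$. If $d$ is exceptional, this implies $|\tau(d)-\langle p,d\rangle|\le1$. By taking limits, every unit vector near $d^0$ is normal to a hyperplane of symmetry of $g$.

Let $\Gamma$ be the group of isometries preserving $g$. By Lemma 14, its linear parts exhaust $O(n)$. If $\Gamma$ contained a nonzero translation, conjugation would give all translations of the same length. These generate all translations because $n\ge2$, and $g$ would be constant.

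Hence passing to the linear part is an isomorphism $\Gamma\to O(n)$. The element with linear part $-\operatorname{id}$ is central and has a unique fixed point $a$. So all of $\Gamma$ fixes $a$, and $g(x)=\psi(\|x-a\|_Z)$. By Step 2, $g$ has a unique minimizer on $a+\mathbb Rd^0$ and increases strictly away from it. By symmetry, this minimizer is $a$. Therefore $\psi$ is strictly increasing. $\square$

### 4.5 The Characterization

We can now state the main result.

**Theorem 17.** *Let $n\ge2$, let $Z\subseteq\mathbb R^n$ be compact and convex with $0\in\operatorname{int}(Z)$, and let $g\colon\mathbb R^n\to\mathbb R$ be continuous. For the componentwise order, the following are equivalent.*

*(i) The function $x\mapsto(g(x),Lx)$ is $Z$-neutral for every $L\in\mathbb R^{n\times n}$.*

*(ii) The function $x\mapsto(g(x),Lx)$ is strictly $Z$-neutral for every $L\in\mathbb R^{n\times n}$.*

*(iii) $g\in\mathcal F_Z$.*

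*(iv) For every $k$ and all $f_2,\dots,f_k\in\mathcal F_Z$, the function $(g,f_2,\dots,f_k)$ is $Z$-neutral in all three senses.*

*Proof.* By Corollary 6, (iii) implies (iv). Since $\mathcal F_Z$ contains the linear forms, (iv) implies (i) and (ii).

Assume (i) or (ii). A constant $g$ is a ridge function with $b=0$. Otherwise, Sections 4.1–4.4 apply. The exceptional directions are either nowhere dense or dense in some nonempty open set, so (iii) follows from Proposition 13 or Proposition 16. $\square$

**Corollary 18.** *Let $n$ and $Z$ be as in Theorem 17. Consider the classes of continuous functions that contain all linear forms and whose finite tuples are all $Z$-neutral for the componentwise order. Then $\mathcal F_Z$ is such a class and contains every other one. It contains a function that is not a ridge function if and only if $Z$ is a centered ellipsoid.*

In particular, for boxes and all other polytopes with $0$ in their interior, [EKS16, Theorem 28] is maximal in this sense, up to monotone rescaling of the objectives.

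## 5 Results for Convex Analytic Objective Functions

Theorem 17 tests $g$ together with arbitrary linear objectives. We now keep the objective function fixed and let the perturbation set shrink. Throughout, $n\ge2$, $K=\mathbb R^k_+$, and $Z$ is a centered ellipsoid. The last part of the proof is the classical argument with straight gradient lines for eikonal equations, compare [CC10].

**Theorem 19.** *Let $f$ be continuous and [weakly/·/strictly] $rZ$-neutral for a sequence of radii $r\downarrow0$. Let $f_i$ be convex and real-analytic with at most one minimizer. Suppose that there are $x\ne y$ with*
$$f_i(y)=f_i(x),\qquad f_j(y)<f_j(x)\quad\text{for all }j\ne i.\tag{6}$$
*Then $f_i\in\mathcal F_Z$.*

*Proof.* We may assume that $Z$ is the Euclidean unit ball, so every direction is regular. Put $g:=f_i$. Neither $x$ nor $y$ minimizes $g$, since otherwise both would. Choose disjoint open neighborhoods $U$ of $x$ and $V$ of $y$ on which $\nabla g\ne0$. We take them so small that, for small $r$ and $j\neq i$, every value of $f_j$ on $V+rZ$ is less than every value on $U+rZ$.

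Let $(x',y')\in U\times V$, and let $r$ be a small radius from the sequence. If $g(y')<g(x')$, then $y'$ dominates $x'$, and Lemma 7 gives $M_{rZ}g(y')\le M_{rZ}g(x')$. If $g(y')>g(x')$, then $y'$ does not dominate $x'$ robustly, which forces $M_{rZ}g(y')\ge M_{rZ}g(x')$.

A pair with $g(x')=g(y')$ is a limit of pairs of both kinds, so it satisfies $M_{rZ}g(x')=M_{rZ}g(y')$. From
$$M_{rZ}g(p)=g(p)+r\|\nabla g(p)\|+o(r)$$
we obtain $\|\nabla g(x')\|=\|\nabla g(y')\|$. Since $g(V)$ is a neighborhood of $g(x)$, the function $\|\nabla g\|$ is constant on the level sets of $g$ near $x$. Hence $\nabla^2g\,\nabla g$ is parallel to $\nabla g$ near $x$, and by analyticity everywhere.

Where $\nabla g\neq0$, put $\nu:=\nabla g/\|\nabla g\|$. Since $\nu$ is an eigenvector of $\nabla^2g$, the matrix
$$D\nu=(\operatorname{id}-\nu\nu^\top)\nabla^2g/\|\nabla g\|$$
is symmetric and annihilates $\nu$. So the integral curves of $\nu$ are straight.

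Suppose $g$ has a minimizer $a$. Then $a$ is its only critical point, and its sublevel sets are bounded. The straight descent curve from any $p\ne a$ must end at $a$. Thus $\nu(p)=(p-a)/\|p-a\|$, and $g$ is radial.

Suppose $g$ has no minimizer. Then $\nu$ is defined everywhere, and $\nu(p+t\nu(p))=\nu(p)$ for all $p$ and $t$. Differentiating in $p$ gives
$$D\nu(p+t\nu(p))\,\big(\operatorname{id}+tD\nu(p)\big)=D\nu(p).$$
If $D\nu(p)$ had an eigenvalue $\lambda\ne0$, applying this identity with $t=-1/\lambda$ to an eigenvector would give a contradiction. Hence $D\nu=0$. So $\nu$ is constant and $g$ is a ridge function. $\square$

**Corollary 20.** *Let $k\ge2$, and let $f_1,\dots,f_k$ be convex and real-analytic with at most one minimizer each. Suppose that $Df$ has rank $k$ at some point. Then $f$ is [weakly/·/strictly] $rZ$-neutral for all $r>0$ if and only if $f_1,\dots,f_k\in\mathcal F_Z$.*

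*Proof.* Near a point of full rank, $f$ is an open map, so (6) can be satisfied for each $i$. Since $\mathcal F_{rZ}=\mathcal F_Z$, Theorem 19 and Corollary 6 give the two implications. $\square$

For strictly convex quadratic objectives satisfying the rank condition and $Z=\{z\mid z^\top Qz\le1\}$, the criterion says that every Hessian is a positive multiple of $Q$.

## 6 Conclusions

For centered ellipsoidal perturbations, the reduction of decision robust efficiency to deterministic efficiency extends from linear objectives to arbitrary combinations of ridge and radial objectives. For convex perturbation sets with $0$ in their interior, $n\ge2$ and the componentwise order, we have determined the largest class of continuous objectives that contains the linear ones and admits this reduction for every feasible set.

Several questions remain. Theorem 17 assumes neutrality for efficiency or strict efficiency, and we have not proved its converse part from weak neutrality alone. Its proof uses nonconvex feasible sets, so a larger class may exist if only convex feasible sets are admitted. Finally, Example 23 shows that a single neutral problem can have objectives outside $\mathcal F_Z$. A classification of all such problems is not given here.

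## Appendix A Examples on the Assumptions

**Example 21.** The distance must match the perturbation set. Let $Z=[-1,1]^2$, $g(x)=x_1^2+x_2^2$, $y=(2,2)$ and $x=(3,0)$. Then
$$g(y)=8<9=g(x),\qquad M_Zg(y)=18>17=M_Zg(x).$$
The direction $x-y$ is regular. For $\Omega=\{x,y\}+Z$, the deterministic solution is therefore $y$, while the robust solution is $x$.

**Example 22.** The assumption $0\in\operatorname{int}(Z)$ is needed for the implication from (ii) to (iii) in Theorem 17. Let $0\in Z\subseteq\{z\mid z_1\le0\}$ and $g(x)=\max\{x_1,0\}$. Then $M_Zg=g$, and $g(y)\le g(x)$ implies $g(y+z)\le g(x+z)$ for all $z\in Z$. Hence $(g,L)$ is strictly $Z$-neutral for every $L$, although $g\notin\mathcal F_Z$.

**Example 23.** Take the objective function $f(x)=(x_1^2,-x_2)$ from [EKS16, Example 6], and let $Z$ be the disk of radius $r$ centered at $0$. Given $x,y$ and $z\in Z$, put $z'=(\pm|z_1|,z_2)$, with the sign of $x_1$ and either sign if $x_1=0$. Then
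$$|x_1+z_1'|-|y_1+z_1|\ge|x_1|-|y_1|,\qquad M_Zf_1(x)=(|x_1|+r)^2.$$
The proof of Theorem 5 now shows that $f$ is $Z$-neutral in all three senses, although $f_1\notin\mathcal F_Z$. Thus a single choice of linear objectives does not suffice in Theorem 17, and the assumption on minimizers cannot be dropped from Theorem 19.
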